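# The Minimax Rate of Tracking in the Adversarial Bandit Problem with Multiple Plays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking the best set of $m$ out of $K$ arms under semi-bandit feedback, on arbitrary gain sequences fixed before play. Against strategies with $S$ segments, we show that the minimax regret over $T$ rounds is, up to universal constants,

$$\min\Big\{\min(m,K-m)\,T,\ \ (K-m)\sqrt{ST\ln\tfrac{K}{K-m}}\Big\}$$

for all $1\le m<K$ and $1\le S\le T$. For $m\le K/2$ the second term is of order $\sqrt{mSKT}$, with no logarithm. An efficient algorithm attains this rate with probability $1-\delta$ when $S$ is replaced by $S+\ln(1/\delta)$. This improves the bound of Vural, Gokcesu, Gokcesu and Kozat by a logarithmic factor for every $m$, and by a polynomial factor when $m$ is close to $K$. The bound improves further when switches replace only a few arms.

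## I. Introduction

### A. Preliminaries

In the multi-armed bandit problem with multiple plays (MAB-MP), a learner selects $m$ distinct arms, called an *$m$-arm*, in every round. It collects and observes their individual gains. In the tracking version, it is compared with the best sequence of $m$-arms that has at most $S$ constant segments.

Tracking algorithms usually keep every arm's weight above a floor, so that a poor arm can recover after a switch. The floor must be polynomially small in the segment length, and the climb back from it puts a logarithm of the horizon into the regret. We replace the floor by randomly started tests. An arm that passes a test has its weight raised to a level that does not depend on the horizon.

With multiple plays, the main difficulty is deciding which arms the tested arms should displace. Testing fast enough may require a constant fraction of the $m$ plays, although all but one of the played arms may be too good to give up. We solve this with a family of *donor distributions*, one for each scale of the number of arms waiting to recover.

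### B. Prior Art and Comparison

Against a fixed $m$-arm, the bounds of [4], [5] were sharpened to $O(\sqrt{mKT})$ in [7]. Zimmert, Luo and Wei [8] obtained the rate $(K-m)\sqrt{T\ln(K/(K-m))}$ for $m>K/2$. These bounds hold in expectation and match the lower bounds of [9], [10].

For tracking, Exp3.S [2] has regret $O(\sqrt{SKT\ln(KT)})$ when $m=1$, and György et al. [3] obtained $\tilde O(m^{3/2}\sqrt{SKT})$. The closest work is that of Vural et al. [1], whose Theorem IV.1 gives regret at most

$$6\sqrt{mSKT\ln\tfrac{eK(T-1)}{(S-1)\delta}}+mS\ln\tfrac{eK(T-1)}{(S-1)\delta}\tag{1}$$

with probability at least $1-\frac{S-1}{e(T-1)}\delta$. Gokcesu and Kozat [11] later observed that one can count individual arm replacements instead of whole switches. For $m=1$, Zhang [12] obtained expected regret $O(\sqrt{SKT}\ln^4T)$ without knowing $S$. To our knowledge, no published work determines the tracking rate with multiple plays up to constants.

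As in [1], our learner knows $S$ and $T$. Unlike the union bound argument of [1], our proof needs the gains to be fixed before play. This cannot be avoided in general: already for $m=S=1$, an adaptive adversary forces regret of order $\sqrt{KT\ln K}$ with constant probability [13].

We build on several known ideas:

- Our link functions combine exponential weights with the polynomial potentials of [6], [18]. As in [8], weights near one are treated differently from weights near zero.
- Our estimates use implicit exploration [14].
- Randomly started checks of discarded arms appear in [15], and our stopping rule is that of Page's CUSUM test [16].
- Separating main rounds from test rounds, and paying for changes to the main learner out of the tests' gains, appears in [12].

### C. Contributions

- We determine the minimax tracking regret for all $K,m,S,T$, and attain it with probability $1-e^{-S}$.
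- We make $\ln(1/\delta)$ add to $S$, whereas it multiplies $S$ in (1).
- We give a bound in terms of the number of replaced arms. It is optimal up to a logarithmic factor that does not depend on $T$.

### D. Organization of the Paper

Section II defines the problem. Section III constructs the donor distributions. Section IV gives the algorithm and the matching bounds, and Section V concludes. The appendices contain the sampling procedure and the proof of the upper bound.

## II. Problem Description

Let $[K]=\{1,\dots,K\}$ and $\mathcal P=\{p\in[0,1]^K:\sum_ip_i=m\}$. For a vector $y$ and a set $A$, write $y(A)=\sum_{i\in A}y_i$, and let $\mathbf 1_A$ be the indicator vector of $A$. Scalars, scalar functions and inequalities act on vectors coordinatewise. The letter $C$ denotes a universal constant that may change from line to line. Set

$$r=K-m,\quad k=\min(m,r),\quad \alpha=\ln\frac{eK}{r},\quad V=r\alpha,\quad N=\min(K,2r).$$

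Then $k\le r\le V$, $2k\le N\le2V$ and $kV=\Theta(r^2\ln(K/r))$. If $m\le K/2$, then $K/2\le V\le K$.

Gains $x_t\in[0,1]^K$ are fixed in advance, and $\ell_t=1-x_t$ are the losses. In round $t$ the learner plays an $m$-arm $U_t$ and observes $x_{t,i}$ for $i\in U_t$.

Fix integers $1\le S\le T$ and $\max(k,S)\le P\le kS$. Let $\mathcal M(S,P)$ consist of the sequences of $m$-arms $M_1,\dots,M_T$ that have at most $S$ segments and satisfy

$$k+\sum_{t=2}^T|M_t\setminus M_{t-1}|\le P.$$

One switch replaces at most $k$ arms, so $\mathcal M(S,kS)$ is the class of all strategies with at most $S$ segments. The regret is

$$R(T)=\max_{M\in\mathcal M(S,P)}\sum_{t=1}^T\big(x_t(M_t)-x_t(U_t)\big),$$

and it never exceeds $kT$. We write

$$H=P\ln\frac{ekS}{P},\qquad \Lambda=\ln\frac e\delta .$$

Throughout, the learning rate satisfies $0<\eta\le k/(32V)$, and $\mathbb E_t$ conditions on everything before round $t$.

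## III. MAB-MP with Donor Distributions

Each arm has a score, which a link function $F$ converts into a weight. Let $F(z)=1$ for $z\ge0$. For $z\le0$, define $F$ and a scale $\sigma$ as follows:

$$\begin{aligned}
m\le K/2:&\quad \sigma=\sqrt{m/K},\qquad F(z)=\Big(\frac{\sigma}{\sigma+e^{-z}-1}\Big)^2;\\
m>K/2:&\quad \sigma=1,\qquad F(z)=\begin{cases}1-\frac12|z|^\alpha,&-1\le z\le0,\\ \frac12e^{z+1},&z\le-1.\end{cases}
\end{aligned}$$

In both cases $K\sigma^2\le2m$ and $N\sigma^2\le2k$. Put $f(z)=\int_{-\infty}^zF$.

**Lemma III.1.** *The link has the following properties.*

- *(a) $F(-\sigma)\le1/2$, and $F(z+\sigma)\le8F(z)$ for all $z$.*
- *(b) $F(z-1)\le F(z)/2$ and $f(z)\le2F(z)$ for $z\le0$.*
- *(c) $F(-d)\le\sigma^22^{-d}$ for integers $d\ge1$.*
- *(d) $F(z-1-\sigma)\le F(z-\sigma)/2$ for $z\le1$.*

*Proof.* See Appendix B. ∎

For $0<s<K$ and $y\in\mathbb R^K$, let $\lambda_s(y)$ be the unique solution of $\sum_iF(y_i-\lambda)=s$. It is nondecreasing in $y$ and decreasing in $s$. Define

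$$Q_s(y)=F(y-\lambda_s(y)),\qquad \Phi_s(y)=\min_\lambda\Big\{s\lambda+\sum_if(y_i-\lambda)\Big\}.$$

The minimum is attained at $\lambda_s(y)$. The function $\Phi_s$ is convex, with $\nabla\Phi_s=Q_s$ and $\partial_s\Phi_s=\lambda_s$.

**Scores.** We maintain scores $z_t\le1$ whose weights $q_t=F(z_t)$ lie in $\mathcal P$. Initially $F(z_{1,i})=m/K$, so $z_1\ge-1$ by (c). Arm $i$ is *light* in round $t$ if $q_{t,i}\le1/2$, and *heavy* otherwise. Since $\sum_i(1-q_{t,i})=r$, at most $N$ arms are light, and any $m$-arm contains at most $2k$ of them.

Each round is a *main round* with probability $1/2$. In a main round we play with marginals $q_t$. Let $O_{t,i}$ indicate that $t$ is a main round and $i\in U_t$, and set

$$v_{t,i}=\frac{\eta\,\ell_{t,i}O_{t,i}}{q_{t,i}/2+\eta}.$$

Thus $v_{t,i}<1$ and $q_{t,i}v_{t,i}\le2\eta$. For heavy arms, $v_{t,i}\le4\eta$.

Section IV will specify a vector $z_t'\ge z_t-v_t$. Given this vector, we update

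$$\theta_t=\lambda_m(z_t'),\qquad z_{t+1}=\min(z_t'-\theta_t,1),\qquad \kappa_t=z_t'-\theta_t-z_{t+1}.\tag{2}$$

We call $\kappa_t\ge0$ the *overflow*.

**Lemma III.2.** *There are adapted random variables $0\le D_t\le Ck$ with $\mathbb E_tD_t\le C\eta^2V$ such that*

$$\sum_i\big[f(y_i-v_{t,i})-f(y_i)+F(y_i)v_{t,i}\big]\le D_t$$

*for every $y\le z_t+\sigma$ with $\sum_iF(y_i)\ge m-k$.*

*Proof.* See Appendix B. ∎

**Donors.** Fix a mass $0<n\le k/4$. We keep a *reserve* $a_t\in[0,\sigma]^K$, with $a_1=0$. The donor distribution and its estimated loss are

$$\mu_t=\frac{Q_m(z_t+a_t)-Q_{m-n}(z_t+a_t)}n,\qquad \rho_t=\langle\mu_t,v_t\rangle.\tag{3}$$

The probability vector $\mu_t$ describes what we would give up if we had $n$ fewer plays. Since $\lambda_m(z_t+a_t)\ge0$, Lemma III.1(a) gives

$$n\mu_t\le8q_t.\tag{4}$$

The reserve collects the overflow and is then drained:

$$\begin{aligned}
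\nu_t&=\min\big\{\nu\ge0:\lambda_{m-n}\big(z_{t+1}+(a_t+\kappa_t-\nu)_+\big)\le1+\sigma\big\},\\
a_{t+1}&=\min\big((a_t+\kappa_t-\nu_t)_+,\ \sigma\big).
\end{aligned}\tag{5}$$

Such a $\nu$ exists, because (d) gives $\sum_iF(z_{t,i}-1-\sigma)\le m/2\le m-n$ for every $t$.

The next theorem is the main tool for multiple plays. It says that the cost of using the donor is covered by the overflow of the arms outside *any* set that is short of $m$ by about $n$.

**Theorem III.3.** *Let $I$ be an interval of rounds. Let $A_t\subseteq[K]$, $t\in I$, be arbitrary sets with $s_t:=m-|A_t|\in[2n,16n]$, and let $c_I=\sum_{t,t+1\in I}|A_t\triangle A_{t+1}|$. On every sample path,*

$$\sum_{t\in I}\big[-s_t(\rho_t+\theta_t)-\kappa_t(A_t^c)\big]\le48n+3c_I+16\sum_{t\in I}D_t.$$

*Proof.* See Appendix B. ∎

## IV. Competing Against the Switching Strategies

We use levels $j=1,\dots,J$, where $J=\lfloor\log_2k\rfloor+2$. With $\varepsilon=1/128$ and $h=\lceil\log_2(2kS/P)\rceil$, set

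$$n_j=\frac k{2^{j+1}},\quad g_j=\Big\lceil\frac{n_j}{64}\Big\rceil,\quad \pi_j=\frac{2^{-j-1}\varepsilon}{\lceil N/g_j\rceil},\quad d_j=2j+17,\quad w_j=\frac h{(j+h)^2}.$$

Note that $n_j\ge1/8$ and $\sum_jw_j\le1$. Level $j$ runs its own copy of (3) and (5) with mass $n_j$, which gives $a_t^j$, $\mu_t^j$ and $\rho_t^j$. Each light arm has at most one running test per level, and each test has a *balance*.

Let $O^j_{t,i}$ indicate that, in Step 2 below, round $t$ has level $j$, arm $i$ is in the chosen group, and the flag is raised. For every light arm this event has conditional probability $\pi_j$. For light arms define

$$\tilde v^j_{t,i}=\frac{\eta\,\ell_{t,i}O^j_{t,i}}{\pi_j+2^{-j}\eta},\qquad \xi^j_{t,i}=\rho^j_t-\tilde v^j_{t,i}.$$

The learner needs $\xi^j_{t,i}$ only when the corresponding test is running, and Step 2 makes it observable in that case.

> **Algorithm 1: Lift.MSP.** Start with no running tests. In round $t$:
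>
> 1. Compute $q_t$ and all $\mu_t^j$. Make the round a main round with probability $1/2$, a level-$j$ round with probability $2^{-j-1}$, and idle otherwise. In a main or idle round, play with marginals $q_t$.
> 2. In a level-$j$ round, split the light arms by index into $\lceil N/g_j\rceil$ possibly empty groups of size at most $g_j$. Choose one group uniformly, and raise a flag with probability $\varepsilon$. Let $B$ be the arms of that group with a running level-$j$ test. Apply Lemma A.1 to $(q_t,\mu_t^j,B)$. Play with marginals $p^+$ if the flag is raised, and $p^-$ otherwise.
> 3. For each level $j$ and light arm $i$:
>    - If a test is running, add $\xi^j_{t,i}$ to its balance. Stop it with *success* if the balance is at least $1$, and without success if it is at most $0$.
>    - Otherwise, with probability $w_j\rho_t^j$, start a test with balance $\rho_t^j$.
> 4. Let $z'_{t,i}$ be the maximum of $z_{t,i}-v_{t,i}$ and the values $-d_j$ over the levels $j$ at which $i$ has just succeeded. Apply (2), and then apply (5) at every level.
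> 5. Stop all tests of arms that are now heavy.

The algorithm stores $O(KJ)$ numbers. In each round it solves $O(J)$ monotone scalar equations, each of which can be evaluated in $O(K)$ time. We treat their solutions as exact.

**Theorem IV.1.** *For every gain sequence and every $\delta\in(0,1)$, Lift.MSP satisfies, with probability at least $1-\delta$,*

$$R(T)\le C\Big(\frac{H+k\Lambda}\eta+\eta VT\Big).\tag{6}$$

*In particular, with $\eta=\min\{k/(32V),\sqrt{(H+k\Lambda)/(VT)}\}$,*

$$R(T)\le C\min\Big\{kT,\ \sqrt{VT\Big(P\ln\frac{ekS}P+k\ln\frac e\delta\Big)}\Big\}.\tag{7}$$

*Proof.* See Appendix C. ∎

The lower bound repeats the usual constructions (cf. [2], [9], [10]) on independent blocks. We include the proof in order to cover all parameter values.

**Theorem IV.2.** *There is a universal $c>0$ such that the following holds with $R_0=c\min\{kT,\sqrt{VTP}\}$. For every algorithm, some gain sequence has $\mathbb ER(T)\ge R_0$, and some gain sequence has $\Pr[R(T)\ge R_0]\ge c$.*

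*Proof.* The class $\mathcal M(S,P)$ contains all strategies with at most $\lfloor P/k\rfloor$ segments, so it suffices to treat $P=kS$.

Take $S$ blocks of length $L=\lfloor T/S\rfloor$, and give zero gains in the remaining rounds. Form $k$ disjoint groups of $g=\lfloor K/k\rfloor\ge2$ arms. In each block, independently choose one uniformly random *special* arm per group, and call the resulting set $\Sigma$. Given these choices, the gains are independent Bernoulli variables. Ordinary arms have mean $1/2$. Special arms have mean $1/2+\Delta$ if $m\le K/2$, and $1/2-\Delta$ otherwise, where $\Delta\le1/4$. The KL divergence between the two Bernoulli laws is at most $4\Delta^2$ in either direction.

If $m\le K/2$, let $X_t=U_t$ and compare with the strategy that plays $\Sigma$. Otherwise let $X_t=U_t^c$ and compare with the strategy that omits $\Sigma$. The conditional mean regret of round $t$ is $\Delta(k-|X_t\cap\Sigma|)$. We choose $\Delta$ so that, in each block,

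$$\mathbb E\sum_t|X_t\cap\Sigma|\le3kL/4.\tag{8}$$

*Case 1: $m>K/2$ or $g<16$.* Take $\Delta^2=\min\{1/16,\ln g/(48L)\}$. Even under full information, the mutual information between $X_t$ and $\Sigma$ is at most $4\Delta^2kL$. For a fixed set $X$ of size $k$, the AM-GM inequality gives $\mathbb Eg^{|X\cap\Sigma|}\le(2-1/g)^k$. The Donsker–Varadhan inequality therefore yields

$$\mathbb E|X_t\cap\Sigma|\le k\,\frac{\ln(2-1/g)+4\Delta^2L}{\ln g}\le k\Big(\frac23+\frac1{12}\Big).$$

*Case 2: $m\le K/2$ and $g\ge16$.* Take $\Delta^2=\min\{1/16,g/(128L)\}$. Fix a block and a group, and condition on all other special arms. Call a round of the block *early* if the group has received at most $4L$ plays in the block, including that round. Let $\tau_i\le L$ count the early plays of arm $i$, so that $\sum_i\tau_i\le4L$.

Let $\mathbb E^i$ refer to $i$ being special, and $\mathbb E^0$ to the group having no special arm. Stop the history just before the feedback of the first round that is not early. The chain rule and Pinsker's inequality give

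$$\mathbb E^i\tau_i\le\mathbb E^0\tau_i+L\sqrt{2\Delta^2\,\mathbb E^0\tau_i}.$$

The average of the right side over the group is at most $4L/g+L\sqrt{8\Delta^2L/g}\le L/2$. At most $k/4$ groups receive more than $4L$ plays, and (8) follows.

In both cases, the regret $R'$ against the planted strategy satisfies

$$\mathbb ER'\ge\Delta kSL/4\ge C^{-1}\min\{kT,\sqrt{kVST}\}.$$

Each round has conditional variance at most $k/2$, and $\Delta^2L\ge1/70$. Hence

$$\mathbb ER'^2\le2(\Delta kSL)^2+kSL\le C(\mathbb ER')^2.$$

By the Cauchy–Schwarz inequality, $\Pr[R'\ge\mathbb ER'/2]\ge1/(4C)$. Since $R(T)\ge R'$, averaging over the gain sequences proves both claims. ∎

**Corollary IV.1.** *Against all strategies with at most $S$ segments, the minimax expected regret is*

$$\Theta\Big(\min\Big\{kT,\ (K-m)\sqrt{ST\ln\tfrac K{K-m}}\Big\}\Big).$$

*Lift.MSP attains this bound with probability at least $1-\delta$ when $S$ is replaced by $S+\ln(1/\delta)$.*

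*Proof.* Take $P=kS$, so that $H=kS$, and apply (7) and Theorem IV.2. For the upper bound in expectation, tune $\eta$ with $\Lambda=1$, integrate the tail bound (6), and use $R(T)\le kT$. ∎

**Remark IV.1.** Three cases show the improvement over (1).

- For $m\le K/2$, our bound is $O(\sqrt{mKT(S+\ln(1/\delta))})$. Even at the failure probability used in (1), the product of $S$ and the logarithm becomes a sum.
- For $m=K-1$ and constant $\delta$, our bound is $O(\sqrt{ST\ln K})$, while (1) is at least of order $K\sqrt{ST}$.
- If $m\le\min(S,K/2)$ and each switch replaces one arm, (7) gives $O(\sqrt{SKT\ln(em)})$ for constant $\delta$.

## V. Concluding Remarks

We have determined the minimax regret of tracking the best $m$-arm up to universal constants, for every number of plays. Three questions remain:

- Is the factor $\ln(ekS/P)\le\ln(ek)$ in (7) needed when $P\ll kS$?
- What is the optimal confidence term when $\ln(1/\delta)\gg S$?
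- Can the same rate be attained for every $m$ without knowing $S$?

## Appendix A

To play with marginals $p\in\mathcal P$, we use systematic sampling [17]. Lay half-open intervals of lengths $p_i$ end to end on $[0,m)$. Draw $\omega$ uniformly from $[0,1)$, and select the arms whose intervals meet $\omega+\mathbb Z$.

**Lemma A.1.** *Let $q\in\mathcal P$ and $n\ge1/8$, and let $\mu$ be a probability vector with $n\mu\le8q$. Let $B$ be a set of at most $\lceil n/64\rceil$ arms, each with $q_i\le1/2$. Then there are $p^+,p^-\in\mathcal P$ such that $p^+_i=1$ on $B$ and*

$$\varepsilon p^++(1-\varepsilon)p^-=p:=q+2\varepsilon(\mathbf 1_B-|B|\mu).$$

*Proof.* We have $|B|\le8n$, so $2\varepsilon|B|\mu\le q$. Hence $p\in\mathcal P$, and $p_i\ge2\varepsilon$ on $B$.

If $|B|\le1$, sample from $p$ with the arm of $B$, if any, placed first. Let $p^+$ and $p^-$ be the marginals conditional on $\omega<\varepsilon$ and $\omega\ge\varepsilon$.

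If $|B|\ge2$, then $|B|\le n/32$. Thus $4|B|\mu\le q$ and $\mu(B)\le1/8$. Put

$$s=\frac{\sum_{i\in B}(1-q_i)}{\mu(B^c)}\le2|B|.$$

Let $p^+$ equal $1$ on $B$ and $q-s\mu$ elsewhere, so that $p^+\in\mathcal P$. The coordinates of $p-\varepsilon p^+$ are $p_i-\varepsilon$ on $B$ and $(1-\varepsilon)q_i-\varepsilon(2|B|-s)\mu_i$ elsewhere. All of them lie in $[0,1-\varepsilon]$. Hence $p^-=(p-\varepsilon p^+)/(1-\varepsilon)\in\mathcal P$. ∎

## Appendix B

**Proof of Lemma III.1.** If $m\le K/2$, then for $z<0$,

$$(\ln F)'(z)=2+2(1-\sigma)\sqrt{F(z)}/\sigma\in[2,2/\sigma].\tag{9}$$

Also $F(-\sigma)\le1/4$ and $F(-1)\le\sigma^2/2$. This gives (a) and the first part of (b).

If $m>K/2$, then $F(-1)=1/2$. The ratio $F(z+1)/F(z)$ equals $e$ for $z\le-2$ and is at most $2e$ elsewhere, which gives (a). The first part of (b) is clear for $z\le-1$. On $[-1,0]$ it follows from $F(z)\ge1-|z|/2\ge e^z=2F(z-1)$.

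In both cases, iteration gives (c) and $f(z)\le\sum_{d\ge0}F(z-d)\le2F(z)$. Part (d) follows from (b) if $z\le\sigma$, and from $F(-\sigma)\le1/2$ if $\sigma<z\le1$. ∎

**Proof of Lemma III.2.** We drop the index $t$. The $i$th summand is at most $v_i^2/2$ times the essential supremum of $F'$ on $[y_i-v_i,y_i]$. We also have $F(y_i)\le8q_i$ and $\mathbb E_t[q_iv_i^2]\le2\eta^2$.

*Case $m\le K/2$.* By (9), we may take

$$D=C\sum_iq_iv_i^2(1+\sqrt{q_i}/\sigma).$$

Since $\sum_i\sqrt{q_i}\le\sqrt{mK}=\sigma K$, its conditional mean is at most $C\eta^2K$. At most $m$ summands are nonzero. Each is at most $2$, because $v_i\le1$ and $q_iv_i\le2\eta\le\sigma^2$.

*Case $m>K/2$.* Here $\eta\le1/(32\alpha)$ and $F'\le\alpha F$. A light arm therefore contributes at most $4\alpha q_iv_i^2$.

For a heavy arm, $v_i\le4\eta\le1/(8\alpha)$. Put $u_i=\min(1,\max(0,-y_i))$. On $[y_i-v_i,y_i]$,

$$F'\le\frac\alpha2\Big(u_i+\frac1{8\alpha}\Big)^{\alpha-1}.$$

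If $u_i\le1/5$, the power is at most $e^{1-\alpha}=r/K$. Otherwise it is at most $5e^{5/8}u_i^\alpha\le20(1-F(y_i))$. Since $\sum_i(1-F(y_i))\le2r$, these powers sum to at most $41r$. We may therefore take

$$D=C\alpha\Big(r\eta^2+\sum_{i\text{ light}}q_iv_i^2\Big).$$

There are at most $2r$ light arms, and $\alpha q_iv_i^2\le2\alpha\eta\le1$. Both required bounds on $D$ follow. ∎

**Proof of Theorem III.3.** Define

$$\Gamma(y)=\frac{\Phi_m(y)-\Phi_{m-n}(y)}n=\frac1n\int_{m-n}^m\lambda_s(y)\,ds.$$

Its gradient is a probability vector, equal to $\mu_t$ at $z_t+a_t$. Write $\Gamma_t=\Gamma(z_t+a_t)$, and in round $t$ put $y(\nu)=z_{t+1}+(a_t+\kappa_t-\nu)_+$.

*Step 1: truncation does not change $\Gamma$.* The truncation at $\sigma$ in (5) affects only arms with $\kappa_{t,i}>0$, and these have $z_{t+1,i}=1$. Their coordinates remain at least $1+\sigma\ge\lambda_{m-n}(y(\nu_t))$. So truncation changes no $\lambda_s$ with $s\in[m-n,m]$, and $\Gamma_{t+1}=\Gamma(y(\nu_t))$. Moreover, for every $t$,

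$$0\le\lambda_m(z_t+a_t)\le\Gamma_t\le\lambda_{m-n}(z_t+a_t)\le1+\sigma\le2.$$

*Step 2: one round.* Use convexity for $\Phi_m$. For $\Phi_{m-n}$, use Lemma III.2 at the point $z_t+a_t-\lambda_{m-n}(z_t+a_t)$. This gives

$$\Gamma(z_t+a_t-v_t)\ge\Gamma_t-\rho_t-D_t/n.$$

Since $y(0)\ge z_t+a_t-v_t-\theta_t$, we obtain

$$-(\rho_t+\theta_t)\le\Gamma_{t+1}-\Gamma_t+D_t/n+b_t,\qquad b_t:=\Gamma(y(0))-\Gamma(y(\nu_t)).\tag{10}$$

Summation by parts gives $\sum_{t\in I}s_t(\Gamma_{t+1}-\Gamma_t)\le32n+2c_I$.

*Step 3: the rate of loss during a drain.* Fix $\nu<\nu_t$, and write $y=y(\nu)$ and $\mu=\nabla\Gamma(y)$. Let $X$ be the set of arms with $a_{t,i}+\kappa_{t,i}>\nu$. For almost every $\nu$, the function $\Gamma(y(\nu))$ decreases at rate $\mu(X)$.

We have $\lambda_{m-n}(y)>1+\sigma$. We also have $\lambda_m(y)\le\sigma$, because $y\le z'_t-\theta_t+\sigma$. Every $i\notin X$ has $y_i\le1$, so Lemma III.1(d) gives $Q_{m-n}(y)_i\le Q_m(y)_i/2$. Therefore

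$$s_t\,\mu(X^c)\ge2n\,\mu(X^c)\ge\sum_{i\notin X}Q_m(y)_i\ge m-|X|.$$

It follows that $s_t\mu(X)\le|X|-|A_t|$, and hence

$$s_t\,\mu(X)\le\min\{16n,\ |X\setminus A_t|\}.\tag{11}$$

*Step 4: charging drains to overflow.* Concatenate the drains of the rounds in $I$, and view each positive reserve as being withdrawn at unit speed. By (11), the first $\sigma$ units of drain contribute at most $16n$ to $\sum_{t\in I}s_tb_t$. The rest contributes at most the amount subsequently withdrawn from arms outside $A_t$.

Fix an arm and a maximal run of rounds of $I$ in which it lies outside $A_t$. Its reserve is at most $\sigma$ when the run starts, and grows only by overflow.

- If the run starts after the first round of $I$, its withdrawals exceed its overflow by at most $\sigma$. There are at most $c_I$ such runs in total.
- If the run starts in the first round of $I$, it matters only if it outlasts the first $\sigma$ units of drain. By then, either the reserve has been zero at some moment, or an amount $\sigma$ has been withdrawn. In both cases the later withdrawals are at most the overflow during the run.

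Thus $\sum_{t\in I}s_tb_t\le16n+c_I+\sum_{t\in I}\kappa_t(A_t^c)$. Multiplying (10) by $s_t$ and summing over $I$ proves the theorem. ∎

## Appendix C

Put $\mathcal E=k\Lambda+\eta^2VT$. We use three standard facts about adapted sequences. We apply them nine times in total, each time with failure probability $\delta/9$, and we work on the event that all nine bounds hold.

- **(C1)** If $|X_t|\le C\eta k$, then $|\sum_t(X_t-\mathbb E_tX_t)|\le C\eta k\sqrt{T\Lambda}\le C\mathcal E$. This is Azuma's inequality.
- **(C2)** For a finite sequence with values in $[0,b]$, the sum of the terms and the sum of their conditional means are each at most twice the other plus $Cb\Lambda$. This follows from the exponential supermartingales given by $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.
- **(C3)** Suppose $\mathbb E_te^{X_{t,i}}\le1$, and let $\beta_{t,i}\ge0$ be predictable with $\sum_i\beta_{t,i}\le b$. Then $\sum_{t,i}\beta_{t,i}X_{t,i}\le Cb\Lambda$. Indeed, convexity gives $\mathbb E_t\exp(\sum_i\beta_{t,i}X_{t,i}/b)\le1$.

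Fix a best strategy $M\in\mathcal M(S,P)$. It is deterministic, because the gains are.

**Waiting arms.** Let $Y_1=Y_{T+1}=\emptyset$. For $1\le t<T$, let $Y_{t+1}$ consist of the arms of $M_{t+1}$ that are light in round $t+1$ and satisfy one of the following:

- the arm is not in $M_t$;
- the arm is in $Y_t$ and had no success at level $j_t$ in round $t$.

Arms in $Y_t$ are *waiting*, and arms in $A_t=M_t\setminus Y_t$ are *settled*. Each stay of an arm in $M$ consists of a waiting part followed by a settled part, either of which may be empty.

**Phases and visits.** The level $j_t$ is defined whenever $Y_t\ne\emptyset$. If $j_{t-1}=j$ and $2n_j\le|Y_t|\le16n_j$, keep $j_t=j$. Otherwise start a new *phase*, at the unique level $j$ with $4n_j<|Y_t|\le8n_j$. This level exists because $1\le|Y_t|\le2k$. Both $Y_t$ and $j_t$ are determined before round $t$.

A *visit* is a nonempty intersection of a waiting part with a phase. Let $c_j$ be the number of visits at level $j$.

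**Lemma C.1.** *On every sample path, the sum of $n_j$ over all phases is at most $P$, and $\sum_jc_j/w_j\le CH$.*

*Proof.* There are at most $P$ waiting parts, so arms enter or leave $Y_t$ at most $2P$ times. From the first round of a level-$j$ phase to the round after its last, $|Y_t|$ changes by at least $2n_j$. This proves the first claim.

Each visit begins at the start of a waiting part or at the start of a phase. Hence $\sum_jc_j\le P+8P$.

Within a segment of $M$, the set $Y_t$ only shrinks, so each new phase has a larger level than the previous one. The level-$j$ rounds of a segment therefore form an interval within one phase, and they meet at most $16n_j$ visits. Thus $c_j\le16n_jS\le4P\,2^{h-j}$. Combining the two counts,

$$\sum_j\frac{c_j}{w_j}\le4h\cdot9P+4Ph\sum_{u\ge1}(2+u)^22^{-u}\le CPh\le CH.\qquad∎$$

The next lemma shows that waiting arms cannot build up a large advantage over the donor. Its proof relies on the gains being fixed in advance.

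**Lemma C.2.** $\displaystyle\sum_t\sum_{i\in Y_t}\xi^{j_t}_{t,i}\le C(H+k\Lambda)$.

*Proof.* *Step 1: deferring the coins.* Fix an arm $i$ and a level $j$. Let each round $s$ in which $i$ is light and $\rho_s^j>0$ open a *candidate*, whose balance after round $t$ is $\sum_{u=s}^t\xi^j_{u,i}$. Such a round $s$ is a main round, so the initial balance is $\rho_s^j<1$. An independent coin *marks* the candidate with probability $w_j\rho_s^j$. The algorithm uses this same coin in Step 3 if no test is running.

When candidates reach balance at least $1$, we *inspect* their coins, oldest first, until a mark is found. A candidate is discarded when its balance is nonpositive, when it has been inspected, or when $i$ becomes heavy. If a mark is found, all candidates for $(i,j)$ are discarded, including one opened in that round.

Among surviving candidates, older ones have larger balances. So when the oldest marked candidate falls to zero, all younger ones do too, and no younger one reaches $1$ before it. A balance can fall only in a round that opens no candidate. By induction, the running test is exactly the oldest surviving marked candidate, and no test runs if there is none. In particular, a success occurs exactly when an inspection finds a mark.

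Now condition on the random seeds that determine the round types, the chosen groups, the flags and the samples in main rounds. The losses are fixed, so the scores, the reserves, all increments $\xi$, the sets $Y_t$ and the levels $j_t$ depend on the coins only through earlier successes. They do not depend on which tests are currently running. The process therefore inspects coins one at a time, never twice, and chooses each from the results of earlier inspections. Given those results, the candidate opened in round $s$ is still marked with probability $w_j\rho_s^j$.

*Step 2: counting inspections.* Call an inspection for $(i,j)$ in round $t$ *relevant* if $i\in Y_t$ and $j=j_t$. Give it the value $1/w_j$ if it finds a mark, and $0$ otherwise. Its conditional mean is the initial balance $\rho_s^j$ of the candidate. Its value is at most $1/w_J\le C\ln^2(ek)\le Ck$, where we used $P\ge S$.

A relevant inspection that finds a mark ends a visit. By (C2) and Lemma C.1,

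$$\sum_{\text{relevant inspections}}\rho_s^j\le2\sum_j\frac{c_j}{w_j}+Ck\Lambda\le C(H+k\Lambda).\tag{12}$$

*Step 3: a large advantage forces inspections.* Consider a visit $[t_0,t_1]$ of arm $i$ at level $j$. Put $X_t=\sum_{u=t_0}^t\xi^j_{u,i}$, with $X_{t_0-1}=0$. The arm is light throughout the visit and has no level-$j$ success in rounds $t_0,\dots,t_1-1$.

For $0\le x\le X_{t_1-1}-1$, let $s-1$ be the last time in $[t_0-1,t_1-1]$ at which $X\le x$. Then $\xi^j_{s,i}>0$, so $s$ is a main round and

$$x\in[X_{s-1},X_{s-1}+\rho_s^j).$$

The candidate opened at $s$ keeps a positive balance and reaches $1$ by round $t_1-1$. It is therefore inspected during the visit. These intervals cover all such $x$, and the last increment of the visit is below $1$. Hence

$$X_{t_1}\le2+\sum_{\text{inspections in the visit}}\rho_s^j.$$

Summing over the at most $9P$ visits and using (12) proves the lemma. ∎

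We next show that the tests pay for the score increases they cause. Let $L_t$ be the sum of $f(-d_j)$ over the successes $(i,j)$ of round $t$. Let $B_t^j$ be the set of arms with a running level-$j$ test at the start of round $t$. By Lemma A.1, the learner's actual marginals are

$$\bar q_t:=\mathbb E_t\mathbf 1_{U_t}=q_t+\sum_j2\pi_j\big(\mathbf 1_{B_t^j}-|B_t^j|\mu_t^j\big).\tag{13}$$

**Lemma C.3.** $\displaystyle\sum_tL_t\le\eta\sum_t\langle q_t-\bar q_t,\ell_t\rangle+C\mathcal E$.

*Proof.* From $n_j/64\le g_j\le\min(8n_j,k)$ and $N\sigma^2\le2k$, we get

$$\sigma^22^{-d_j}\le\pi_j\le2^{-j-5}n_j/N.$$

Lemma III.1 then gives $f(-d_j)\le2\pi_j$.

Heavy arms contribute at most $4\eta$ to $\rho_t^j$. By (4), each of the at most $2k$ light arms played contributes at most $16\eta/n_j$. Thus $n_j\rho_t^j\le33\eta k$, and

$$N\pi_j\rho_t^j\le2^{1-j}\eta k,\qquad \pi_j\rho_t^j\le\eta,\qquad \pi_j\tilde v^j_{t,i}\le\eta.\tag{14}$$

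By (14), a level-$j$ test starts with balance at most $\eta/\pi_j$. Its last balance is at least $-\eta/\pi_j$, and at least $1$ if it succeeds. Let $W$ be the total number of tests started, and put $Z_t=\sum_j2\pi_j\sum_{i\in B_t^j}\xi^j_{t,i}$. Summing over tests gives

$$\sum_tL_t\le\sum_tZ_t+4\eta W.$$

We have $\mathbb E_t\rho_t^j\le\eta\langle\mu_t^j,\ell_t\rangle$ and $\pi_j(\eta\ell_{t,i}-\mathbb E_t\tilde v^j_{t,i})\le2^{-j}\eta^2$. Together with (13), these give

$$\mathbb E_tZ_t\le\eta\langle q_t-\bar q_t,\ell_t\rangle+2N\eta^2.$$

At most $k$ of the indicators $O^j_{t,i}$ are nonzero in a round, so (14) gives $|Z_t|\le6\eta k$. Thus (C1) applies to $Z_t$.

Finally, (C2) applied coin by coin gives $W\le2N\sum_{t,j}w_j\rho_t^j+C\Lambda$. The variable $\eta N\sum_jw_j\rho_t^j$ lies in $[0,k]$ and has conditional mean at most $N\eta^2$. A second use of (C2) gives $\eta W\le C\mathcal E$. ∎

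**Proof of Theorem IV.1.** We omit the superscript $j_t$ from $\rho_t$, $\tilde v_t$ and $\xi_t$. Terms involving these are zero when $Y_t$ is empty.

*Step 1: decomposition.* Let $\Psi_t=\sum_if(z_{t,i})$. By (2) and Lemma III.2,

$$m\theta_t+\Psi_{t+1}+\kappa_t([K])=\Phi_m(z_t')\le\sum_if(z'_{t,i})\le\Psi_t-\langle q_t,v_t\rangle+D_t+L_t.$$

Define the estimated regret

$$\hat R=\sum_t\big[\langle q_t,v_t\rangle-v_t(A_t)-\tilde v_t(Y_t)\big].$$

Using $m=|A_t|+|Y_t|$ and $-v_t-\theta_t-\kappa_t\le z_{t+1}-z_t$, we obtain

$$\hat R\le R_1+R_2+R_3+\sum_t(D_t+L_t),\tag{15}$$

where

$$\begin{aligned}
R_1&=\Psi_1-\Psi_{T+1}+\sum_t(z_{t+1}-z_t)(A_t),\\
R_2&=\sum_t\xi_t(Y_t),\\
R_3&=\sum_t\big[-|Y_t|(\rho_t+\theta_t)-\kappa_t(A_t^c)\big].
\end{aligned}$$

*Step 2: settled arms.* An arm that belongs to every $M_t$ is always settled. Since $z_{1,i}\ge-1$, its contribution to $R_1$ is

$$\int_{z_{1,i}}^{z_{T+1,i}}(1-F)\le r/K.$$

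These arms contribute at most $mr/K\le k$ in total.

There are at most $r+P$ other arms. Each has $f(z_{1,i})\le2m/K$, so together they contribute at most $2k+2P$ to $\Psi_1-\Psi_{T+1}$.

These other arms have at most $2P$ stays in $M$. Over the settled part of a stay, the score increments sum to at most $1$ minus the score at its start. That score is at least $-1$ if the part starts in round $1$ or the arm is then heavy. In the remaining case, a success in the previous round $t$ has ended a visit at some level $j$. By Lemma III.1,

$$\sum_iF(z'_{t,i}-2)\le m/2+KF(-2)\le m.$$

So $\theta_t\le2$, and the starting score is at least $-d_j-2$. Since $1/w_j\ge4j$, Lemma C.1 gives

$$R_1\le CP+\sum_jc_j(d_j+3)\le CH.$$

*Step 3: waiting arms.* Lemma C.2 bounds $R_2$. For $R_3$, rounds with $Y_t=\emptyset$ contribute at most zero. On each phase, apply Theorem III.3 with the donor of that phase's level. Arms enter or leave $A_t$ at most $2P$ times, so Lemma C.1 gives

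$$R_3\le54P+16\sum_tD_t.$$

By Lemma III.2 and (C2), $\sum_tD_t\le C\mathcal E$. Substituting these bounds and Lemma C.3 into (15),

$$\hat R\le\eta\sum_t\langle q_t-\bar q_t,\ell_t\rangle+C(H+\mathcal E).\tag{16}$$

*Step 4: estimation error.* The difference $\eta\sum_t\langle q_t-\mathbf 1_{M_t},\ell_t\rangle-\hat R$ is the sum over $t$ of

$$\sum_{i\notin A_t}q_{t,i}(\eta\ell_{t,i}-v_{t,i})+\sum_{i\in A_t}(1-q_{t,i})(v_{t,i}-\eta\ell_{t,i})+\sum_{i\in Y_t}(\tilde v_{t,i}-\eta\ell_{t,i}).$$

We have $|A_t^c|\le r+2k$, and every vector of $\mathcal P$ puts mass at most $\min(m,r+2k)\le3k$ on $A_t^c$. The first sum therefore has absolute value at most $6\eta k$ and conditional mean at most $2\eta^2|A_t^c|\le6\eta^2V$. By (C1), its total is at most $C\mathcal E$.

For the other two sums we use the implicit exploration inequality [14]. If $O$ is Bernoulli with mean $\pi$, $\ell\in[0,1]$ and $\gamma>0$, then

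$$\frac{\gamma\ell O}{\pi+\gamma}\le\ln\Big(1+\frac{\gamma\ell O}\pi\Big),\qquad\text{so}\qquad \mathbb E\exp\Big(\frac{\gamma\ell O}{\pi+\gamma}-\gamma\ell\Big)\le1.$$

For the second sum, apply (C3) to $v_{t,i}-\eta\ell_{t,i}$ with weights $1-q_{t,i}$ on $A_t$. These weights sum to at most $q_t(M_t^c)\le k$. For the third, apply (C3) to $2^{-j_t}(\tilde v_{t,i}-\eta\ell_{t,i})$ with weights $2^{j_t}$ on $Y_t$. These sum to at most $16n_{j_t}2^{j_t}=8k$. Each total is at most $Ck\Lambda$.

*Step 5: conclusion.* Combining Step 4 with (16),

$$\eta\sum_t\langle\bar q_t-\mathbf 1_{M_t},\ell_t\rangle\le C(H+\mathcal E).$$

Since $|\ell_t(U_t)-\langle\bar q_t,\ell_t\rangle|\le k$, a last use of (C1) gives $\eta R(T)\le C(H+\mathcal E)$, which is (6).

If $\eta=\sqrt{(H+k\Lambda)/(VT)}$, then (7) follows from (6) and $R(T)\le kT$. Otherwise $kT\le32\sqrt{VT(H+k\Lambda)}$, and (7) follows from $R(T)\le kT$ alone. ∎

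## References

[1] N. M. Vural, H. Gokcesu, K. Gokcesu and S. S. Kozat, "Minimax optimal algorithms for adversarial bandit problem with multiple plays," arXiv:1911.11122, 2019.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[3] A. György, T. Linder, G. Lugosi and G. Ottucsák, "The on-line shortest path problem under partial monitoring," *JMLR*, 2007.

[4] T. Uchiya, A. Nakamura and M. Kudo, "Algorithms for adversarial bandit problems with multiple plays," *ALT*, 2010.

[5] S. Kale, L. Reyzin and R. E. Schapire, "Non-stochastic bandit slate problems," *NIPS*, 2010.

[6] J.-Y. Audibert and S. Bubeck, "Regret bounds and minimax policies under partial monitoring," *JMLR*, 2010.

[7] J.-Y. Audibert, S. Bubeck and G. Lugosi, "Regret in online combinatorial optimization," *Math. Oper. Res.*, 2014.

[8] J. Zimmert, H. Luo and C.-Y. Wei, "Beating stochastic and adversarial semi-bandits optimally and simultaneously," *ICML*, 2019.

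[9] T. Lattimore, B. Kveton, S. Li and C. Szepesvári, "TopRank: A practical algorithm for online stochastic ranking," *NeurIPS*, 2018.

[10] W. M. Koolen, M. K. Warmuth and J. Kivinen, "Hedging structured concepts," *COLT*, 2010.

[11] H. Gokcesu and S. S. Kozat, "Optimal tracking in prediction with expert advice," arXiv:2208.03708, 2022.

[12] M. Zhang, "Toward optimal switching regret for multi-armed bandits with oblivious adversary," arXiv:2609.13547, 2026.

[13] F. Bacchiocchi, T. Cesari and R. Colomboni, "An efficient minimax-optimal algorithm for adversarial $m$-set bandits," arXiv:2608.12231, 2026.

[14] G. Neu, "Explore no more: Improved high-probability regret bounds for non-stochastic bandits," *NIPS*, 2015.

[15] P. Auer, P. Gajane and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," *COLT*, 2019.

[16] E. S. Page, "Continuous inspection schemes," *Biometrika*, 1954.

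[17] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, 1949.

[18] C. Gentile, "The robustness of the $p$-norm algorithms," *Machine Learning*, 2003.
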